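# Towards a Short Analysis of Carbon-Aware Edge Computing: Bounding Accuracy Loss and Purchasing Cost by One Drift Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Zhou, Zhang and Chen proposed an online algorithm that offloads inference tasks and buys carbon emission rights (CER) in spot and future markets under a long-term budget. Their main theorem bounds its accuracy loss, budget queue and purchasing cost. We give a short, self-contained proof of all three bounds for the unchanged algorithm, with explicit constants. The proof compares each slot with one in which all emissions are paid for at the future price, and charges the difference to the budget. One drift inequality then gives every bound, without a multiplicative rounding analysis or an optimal stationary policy. An exactly solvable instance shows that our accuracy factor is optimal in the worst case. It also shows that strict feasibility of the budget does not by itself stabilize the queue.

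## I. Introduction

A machine learning (ML) inference task can run in the cloud, where the model is accurate but emissions are high, or at the edge, where both accuracy and emissions are lower. An operator that covers its emissions with CER must also choose between cheap advance purchases and dearer purchases on demand. For this problem, Ma et al. [1] designed a two-timescale online algorithm (TTOA) with a randomized rounding routine (R3DRA). Their main result [1, Theorem 4] bounds the accuracy loss by a constant multiple of the optimum plus $O(1/V)$, and the queue and the cost by $O(V)$. Here $V$ is a control parameter.

The analysis has two difficulties. First, TTOA does not minimize its drift bound: it rounds a linear program, and it sizes the purchase for a whole frame from the first slot. Second, its decisions must be compared with a long-run optimum. The route in [1] passes through two drift theorems and a multiplicative rounding theorem. The usual treatment of the second difficulty also requires a characterization of the optimum by stationary randomized policies [2], [3].

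We handle both difficulties with one benchmark, namely the linear program that TTOA solves in the first slot of a frame, evaluated in *every* slot. No feasible policy beats it. TTOA exceeds it in expectation by at most a weighted amount of wasted money. Our contributions are as follows.

1. **One inequality for three bounds:** A drift estimate with a free spending level controls loss, backlog and cost together.
2. **A direct comparison with explicit constants:** One use of the optimality of each linear program handles advance purchasing and rounding together. The resulting accuracy factor is 1 when nothing is wasted.
3. **Sharpness:** One instance shows that neither the worst-case factor nor the stability threshold can be improved in general.

The article [1] states its theorem with unspecified constants $\Pi$, $\Phi_1$ and $\eta\ge0$, and leaves the proofs to an online report that we could not consult. We prove the printed inequalities with our own values of these constants, and do not claim that they match the report's. If $\eta$ is read as the budget slack of an arbitrary feasible policy, the queue bound is false (Theorem 4 below).

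Sec. II discusses earlier work, and Sec. III fixes the model. Sec. IV gives the drift inequality and recalls the algorithm. Sec. V states the main result, Sec. VI tests its sharpness, and Sec. VII concludes. Appendices A–C contain the entire proof of the main result.

## II. Related Work

Squaring a virtual queue and telescoping is the standard drift-plus-penalty method, presented by Neely [2]. The shortest treatment we know is his note [3], whose bound on constraint violation we reuse. Neely et al. [4] allowed errors proportional to the backlog and absorbed them by mixing an optimal policy with a strictly feasible one. Our weight $\theta$ follows that idea. These analyses compare with stationary policies and take the quality of each decision as a hypothesis.

Closest to our argument, Huang and Neely [5] bounded the drift through a dual function, which they bounded in turn by two affine functions. We use the same two functions. They derive the first from Carathéodory's theorem and strong duality, and treat backlogs inside a frame by a separate argument. Balseiro et al. [6] used weak duality alone to compare online allocation with a hindsight optimum, as we do. Neither work covers TTOA's advance purchases.

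For two-timescale electricity markets, Huang et al. [7] and Deng et al. [8] used multi-slot drifts. In [7] the advance purchase is optimized against a known distribution, a property that TTOA lacks. Our split of the waste into surplus and shortage is the classical newsvendor identity, and mean preservation under pairwise rounding is familiar from Gandhi et al. [9]. We know of no other proof of [1, Theorem 4]. None of the cited results is assumed below.

## III. System Model and Problem Formulation

### A. System Model

Slots $\tau=0,1,\dots$ form frames of length $T$, starting at the times $t=kT$. In slot $\tau$, a set $\mathcal N(\tau)$ of at most $N_{max}$ tasks arrives. Location $j=0$ is the cloud and locations $1,\dots,M$ are edge servers.

Task $i$ has workload $F_i(\tau)$. Location $j$ has capacity $W_j(\tau)$ and accuracy loss $A_j\ge0$. Running $i$ at $j$ emits $e_{ij}(\tau)\in[0,e_{max}]$, a coefficient that collects data size, energy use and carbon intensity. An assignment $x$ has loss and emission

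$$A_\tau(x)=\sum_{i,j}A_jx_{ij},\qquad Car_\tau(x)=\sum_{i,j}e_{ij}(\tau)x_{ij}.\tag{1}$$

The future price $R_{lt}=R_{lt}(t)$ and the spot price $R_{rt}=R_{rt}(\tau)$ satisfy $0<R_{lt}\le R_{rt}\le R_{max}$.

The article [1] does not specify a probability model. We take the inputs of different frames to be i.i.d., with arbitrary dependence inside each frame. Sec. V-B also covers arbitrary inputs.

### B. Control Decisions and Benchmark

Let $\mathcal P(\tau)$ be the polytope defined by

$$x_{ij}\ge0,\qquad\sum_jx_{ij}=1,\qquad\sum_iF_i(\tau)x_{ij}\le W_j(\tau).\tag{2}$$

At time $t$, a policy reserves $r=r_{lt}(t)/T\ge0$ units of CER for each slot of the frame. In each slot it chooses a binary $x(\tau)\in\mathcal P(\tau)$ and a spot purchase $r_{rt}(\tau)\ge0$ with $Car_\tau(x(\tau))\le r+r_{rt}(\tau)$. Its loss and cost are

$$A(\tau)=A_\tau(x(\tau)),\qquad C(\tau)=R_{lt}\,r+R_{rt}\,r_{rt}(\tau).\tag{3}$$

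For a process $Z$, write $\bar Z_n=\frac1n\sum_{\tau<n}\mathbb E Z(\tau)$. Problem **P1** is to minimize $\liminf_n\bar A_n$ subject to

$$\limsup_n\bar C_n\le R_{bug}.\tag{4}$$

We assume that **P1** is feasible and that its infimum $A^{opt}$ is positive. The competing policies may even know the future. For $Z\ge0$, the upper and lower limits of $\bar Z_n$ do not change when $n$ is restricted to multiples of $T$, so we make this restriction throughout.

Write $\langle Z\rangle=\frac1T\sum_{\tau=t}^{t+T-1}\mathbb E Z(\tau)$ for a frame average, and $z^+=\max\{z,0\}$. The largest loss $A^{max}$ may be any number that is at least $\langle|\mathcal N|\rangle\max_jA_j$, such as $N_{max}\max_jA_j$.

## IV. Approximate Dynamic Optimization Algorithm

### A. Problem Transformation

Overspending is recorded in the queue

$$Q(0)=0,\qquad Q(\tau+1)=\big(Q(\tau)+C(\tau)-R_{bug}\big)^+.\tag{5}$$

Fix $V>0$, let $C_{max}$ bound the cost of a slot, and put $B=TC_{max}^2/2$. The constant used in [1] is $B_2=B+R_{bug}^2/2$.

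Call a pair $(a,b)$ with $a\ge0$ and $0\le b\le R_{bug}$ *admissible* if every frame satisfies

$$\mathbb E\sum_{\tau=t}^{t+T-1}\big[VA(\tau)+Q(t)\,(C(\tau)-b)\big]\le TVa.\tag{6}$$

**Theorem 1.** *If $(a,b)$ is admissible, then*

$$V\bar A_n+(R_{bug}-b)\,\bar Q_n+\frac{\mathbb E[Q(n)^2]}{2n}\le B+Va,\tag{7}$$

*and the budget constraint (4) holds.*

The proof is in Appendix A. It remains to find admissible pairs for TTOA.

### B. Two-Timescale Online Algorithm

We divide the relaxed problems **P3** and **P4** of [1] by $V$, and replace each purchase variable by its smallest feasible value. Ties are broken by a fixed measurable rule.

> **Algorithm 1: TTOA [1], in the frame starting at $t$.** Set $\lambda=Q(t)/V$.
>
> 1. In slot $t$, let $\dot x$ minimize $A_t(x)+\lambda R_{lt}Car_t(x)$ over $\mathcal P(t)$. Round it to $\tilde x$ and execute $\tilde x$. Set $r=Car_t(\tilde x)$ and $r_{rt}(t)=0$.
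> 2. In each later slot $\tau$, let $\dot x$ minimize $A_\tau(x)+\lambda R_{rt}(Car_\tau(x)-r)^+$ over $\mathcal P(\tau)$. Round it to $\tilde x$ and execute $\tilde x$. Set $r_{rt}(\tau)=(Car_\tau(\tilde x)-r)^+$.
> 3. Update $Q$ by (5) after every slot.

### C. Rounding Algorithm

R3DRA rounds each task's row separately, using fresh randomness. All its weights within a row equal $F_i$, so they cancel.

A step picks two strictly fractional entries $p,p'$ and sets $\epsilon_1=\min\{1-p,p'\}$ and $\epsilon_2=\min\{p,1-p'\}$. With probability $\epsilon_2/(\epsilon_1+\epsilon_2)$ it moves $\epsilon_1$ from $p'$ to $p$. Otherwise it moves $\epsilon_2$ from $p$ to $p'$.

Each step has mean zero, keeps the row sum at 1, and makes an entry integral. A row with sum 1 cannot have exactly one fractional entry, so the routine's final clause for that case is never reached. Conditionally on everything preceding the rounding,

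$$\mathbb E\,\tilde x=\dot x.\tag{8}$$

The main proof uses nothing else about R3DRA. Note that the routine guarantees the capacities in (2) only in expectation. We therefore cannot assume that TTOA is feasible for **P1**.

## V. Performance Analysis

### A. Gap of One Frame

Run one frame with a fixed $\lambda\ge0$, and put $h(\lambda)=\langle A+\lambda C\rangle$. In every slot define

$$g_\tau(\lambda)=\min_{x\in\mathcal P(\tau)}\big[A_\tau(x)+\lambda R_{lt}Car_\tau(x)\big].\tag{9}$$

Let $y(\tau)$ be the minimizer that Step 1 would choose. Its emission $u(\tau)=Car_\tau(y(\tau))$ is the amount that the operator would have liked to reserve for slot $\tau$. Let $\xi(\tau)=Car_\tau(\tilde x)-Car_\tau(\dot x)$ be the rounding error. The *waste* is $w(t)=0$ and, for $\tau>t$,

$$w(\tau)=R_{lt}\,(r-u)^++(R_{rt}-R_{lt})\,(u-r)^++R_{rt}\,\xi^+.\tag{10}$$

Its three terms pay for surplus rights, the spot premium and rounding. We need two constants, both independent of $V$:

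$$\delta=\sup_{\lambda\ge0}\langle w\rangle,\qquad\varepsilon=R_{bug}-\Big\langle R_{lt}\min_{x\in\mathcal P(\tau)}Car_\tau(x)\Big\rangle.\tag{11}$$

Every feasible policy has $C(\tau)\ge R_{lt}Car_\tau(x(\tau))$. Hence $0\le\varepsilon\le R_{bug}$, and $\varepsilon$ is at least the budget slack of any feasible policy.

**Theorem 2.** *For every $\lambda\ge0$,*

$$h(\lambda)\le\min\{A^{opt},\ A^{max}-\lambda\varepsilon\}+\lambda(R_{bug}+\delta).\tag{12}$$

The proof is in Appendix B.

To see the size of $\delta$, let $D=\sup_{\lambda,\tau}\mathbb E|u(\tau)-u(t)|$ measure the variation of demand within a frame. The rows are rounded independently, so $\mathbb E\,\xi^2\le N_{max}e_{max}^2/4$. Since $r=u(t)+\xi(t)$, (10) gives

$$\delta\le(1-1/T)\,R_{max}\big(D+e_{max}\sqrt{N_{max}}\big).$$

### B. Performance Analysis of TTOA

Let $\theta=\min\{1,\delta/\varepsilon\}$, with $\theta=0$ if $\delta=0$ and $\theta=1$ if $\delta>\varepsilon=0$. Put

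$$\rho=1+\theta\Big(\frac{A^{max}}{A^{opt}}-1\Big),\qquad\eta=(\varepsilon-\delta)^+\Big(1-\frac{A^{opt}}{A^{max}}\Big).\tag{13}$$

Also let $c_\infty=\limsup_{\lambda\to\infty}\langle C\rangle$ be TTOA's spending rate at very large backlogs.

Inequalities (14)–(16) below are those of [1, Theorem 4], with $\Phi_1=1$ and $\Pi=\rho-1$. That theorem permits $\eta=0$, in which case we read the last two bounds as $+\infty$.

**Theorem 3.** *For every $V>0$, TTOA with R3DRA satisfies*

$$\limsup_n\bar A_n\le\frac{B_2}{V}+\rho A^{opt},\tag{14}$$

$$\limsup_n\bar Q_n\le\frac{B_2+V\rho\,(A^{max}-A^{opt})}{\eta},\tag{15}$$

$$\limsup_n\bar C_n\le\frac{B_2+V\rho\,(A^{max}-A^{opt})}{\eta}+R_{bug}.\tag{16}$$

*In addition:*

1. *If $\varepsilon>\delta$ and rounding never exceeds a capacity, one may take $\eta=\varepsilon-\delta$.*
2. *If $\varepsilon>\delta$ or $c_\infty<R_{bug}$, then TTOA meets the budget (4) itself. If also $A^{opt}<A^{max}$, then (15) and (16) hold with a positive $\eta$ independent of $V$.*

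The proof is in Appendix C.

When $\delta=0$, for example when $T=1$, we get $\rho=1$. With the smallest allowed $A^{max}$, we always have $\rho\le\max_jA_j/\min_jA_j$. Outside the degenerate case $A^{opt}=A^{max}$, part 2 gives a finite queue bound whenever large backlogs bring TTOA's spending rate strictly below the budget.

*Arbitrary inputs.* Without the i.i.d. assumption, take $A^{max}=N_{max}\max_jA_j$ and $\theta=1$, which makes (14) immediate. In (11), condition on the earlier frames and take the worst case over their histories. The estimates in Appendix B that lead to $A^{max}-\lambda\varepsilon$ hold under this conditioning. Thus $(A^{max},R_{bug}-\varepsilon+\delta)$ remains admissible when $\varepsilon>\delta$, and (15) and (16) follow as in Appendix C.

## VI. Performance Evaluation

We test the constants on an instance that can be solved by hand. Let $T=2$, $R_{lt}=1$ and $R_{rt}=6/5$. There is one edge server, $0<A_0<A_1$, and capacities never bind.

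Independently in each slot, a single task arrives with probability $1/2$. It emits $20$ at the edge and $20+\Delta$ in the cloud, where $0<\Delta\le1$. The solver returns vertices, as the simplex method does.

**Theorem 4.** *In this instance, $\varepsilon-\delta=R_{bug}-13-0.15\Delta$. For $R_{bug}>12.6$, an online policy attains $A^{opt}=A_0/2$ with positive budget slack. Nevertheless:*

1. *If $12.6<R_{bug}<13$, then for every $V$, TTOA violates the budget and $\bar Q_n\to\infty$. Hence (15) fails for every $\eta>0$ and every $\rho$.*
2. *If $R_{bug}=13+\gamma$ with $\gamma>0$, then any $\rho$ for which (14) holds for all $V$ satisfies*

$$\rho\ge\frac{A_1}{A_0}-\frac{2\gamma(A_1-A_0)}{\Delta A_0}.$$

The proof is in Appendix D. Letting $\Delta\to0$ in part 1 shows that the condition $\varepsilon>\delta$ cannot be weakened to $\varepsilon>\kappa\delta$ for any $\kappa<1$. Letting $\gamma\to0$ in part 2 shows that the worst-case factor $\max_jA_j/\min_jA_j$ is optimal.

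## VII. Conclusion

The three guarantees of TTOA follow from one drift inequality and one comparison per slot, once purchasing and rounding errors are counted as wasted budget. The ratio of waste to slack gives the accuracy factor, and their difference gives the queue bound. Better worst-case guarantees would require a change to the algorithm, such as a different rule for advance purchases.

## Appendix A: Proof of Theorem 1

If $R_{bug}\ge C_{max}$, then $Q\equiv0$ and (7) follows by summing (6). Otherwise, both $|C(\tau)-R_{bug}|$ and $|C(\tau)-b|$ are at most $C_{max}$, and $|Q(\tau)-Q(t)|\le(\tau-t)C_{max}$. Squaring (5) gives

$$
\begin{aligned}
\tfrac12Q(\tau+1)^2-\tfrac12Q(\tau)^2+(R_{bug}-b)Q(\tau)
&\le\tfrac12C_{max}^2+Q(\tau)(C(\tau)-b)\\
&\le(\tau-t+\tfrac12)C_{max}^2+Q(t)(C(\tau)-b).
\end{aligned}
$$

Over a frame, the terms $(\tau-t+\frac12)C_{max}^2$ sum to $TB$. Add $VA(\tau)$ to both sides, sum over $\tau<n$, take expectations and apply (6). Dividing by $n$ gives (7).

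By (5), $Q(n)\ge\sum_{\tau<n}(C(\tau)-R_{bug})$. All terms on the left of (7) are nonnegative, so

$$\bar C_n-R_{bug}\le\frac{\mathbb EQ(n)}n\le\sqrt{\frac{2(B+Va)}n}\longrightarrow0.\qquad\square$$

## Appendix B: Proof of Theorem 2

Put $g(\lambda)=\langle g_\tau(\lambda)\rangle$.

*TTOA is close to $g$.* In slot $t$, (8) gives $\mathbb E[A(t)+\lambda C(t)]=\mathbb Eg_t(\lambda)$. In a later slot,

$$
\begin{aligned}
A_\tau(\dot x)+\lambda C(\tau)
&\le A_\tau(\dot x)+\lambda\big[R_{lt}r+R_{rt}(Car_\tau(\dot x)-r)^++R_{rt}\xi^+\big]\\
&\le A_\tau(y)+\lambda\big[R_{lt}r+R_{rt}(u-r)^++R_{rt}\xi^+\big]\\
&=g_\tau(\lambda)+\lambda w(\tau).
\end{aligned}
$$

The three lines use, in order, $(z+\xi)^+\le z^++\xi^+$, the optimality of $\dot x$ in Step 2, and $r=u+(r-u)^+-(u-r)^+$. By (8), $\mathbb EA(\tau)=\mathbb EA_\tau(\dot x)$. Averaging over the frame gives $h(\lambda)\le g(\lambda)+\lambda\delta$.

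*No feasible policy beats $g$.* A feasible policy has $C(\tau)\ge R_{lt}Car_\tau(x(\tau))$, so $g_\tau(\lambda)\le A(\tau)+\lambda C(\tau)$ in every slot. Hence $g(\lambda)\le\bar A_n+\lambda\bar C_n$. Taking the lower limit and then the infimum over policies gives

$$g(\lambda)\le A^{opt}+\lambda R_{bug}.$$

Inserting an assignment of least emission into (9) gives

$$g(\lambda)\le A^{max}+\lambda(R_{bug}-\varepsilon).$$

These three estimates prove (12). $\square$

## Appendix C: Proof of Theorem 3

The backlog $Q(t)$ is independent of the inputs and rounding choices of the frame starting at $t$. The left side of (6) therefore equals $TV\,\mathbb E[h(\lambda)-\lambda b]$ with $\lambda=Q(t)/V$. So (6) holds whenever $h(\lambda)\le a+\lambda b$ for all $\lambda\ge0$.

*Loss.* If $\theta=1$, then $\rho A^{opt}=A^{max}$ and (14) is immediate. Otherwise $\theta\varepsilon=\delta$. Bound the minimum in (12) by the average of its entries with weights $1-\theta$ and $\theta$. This gives $h(\lambda)\le\rho A^{opt}+\lambda R_{bug}$, and (7) yields (14).

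*Queue and cost.* If $\varepsilon\le\delta$, then $\eta=0$ and there is nothing to prove. If $\varepsilon>\delta$, then $(a,b)=(A^{max},R_{bug}-\varepsilon+\delta)$ is admissible by (12). For any admissible pair with $a\ge A^{max}$ and $b<R_{bug}$, Theorem 1 gives (4), and hence (16). It also gives

$$\bar Q_n\le\frac{B+V(a-\bar A_n)}{R_{bug}-b}.\tag{17}$$

Since $\bar A_n\ge0$ and $\rho\ge1$, this implies (15) with

$$\eta=(R_{bug}-b)\,\frac{A^{max}-A^{opt}}{a}\le R_{bug}-b.$$

For our pair, this is the value in (13). Thus (14)–(16) are proved.

*Part 1.* Here TTOA is feasible for **P1**, so $\liminf_n\bar A_n\ge A^{opt}$. Insert this into (17).

*Part 2.* The case $\varepsilon>\delta$ was treated above. If $c_\infty<R_{bug}$, choose $b\in(c_\infty,R_{bug})$ and $\lambda_0\ge0$ such that $\langle C\rangle\le b$ for all $\lambda\ge\lambda_0$. Put $a=A^{max}+\lambda_0\sup_\lambda\langle C\rangle$, which is finite because emissions and prices are bounded. Then $h(\lambda)\le a+\lambda b$ for all $\lambda\ge0$, and the same argument applies. $\square$

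## Appendix D: Proof of Theorem 4

Sending every task to the cloud and buying only on the spot market costs $0.6(20+\Delta)\le12.6$ per slot. This policy has the least possible loss, $A_0/2$.

Step 1 has integral vertices, so $r\in\{0,20,20+\Delta\}$. The vertices in Step 2 then also have integral assignments, so $\xi=0$. For fixed $\lambda$, the variables $r$ and $u(t+1)$ are independent and uniform on $\{0,e\}$ for some $e\in\{20,20+\Delta\}$. The larger value occurs at $\lambda=0$. Hence

$$\delta=\tfrac12\big(\tfrac14+\tfrac1{20}\big)(20+\Delta)=3+0.15\Delta,\qquad\varepsilon=R_{bug}-10.$$

The arrival patterns $(0,0),(1,0),(0,1),(1,1)$ of a frame are equally likely. If TTOA uses only the edge, its bills for these patterns are $0,40,24,40$, which average to $13$ per slot.

A cloud task in the first slot adds $2\Delta$ to the bill, and a frame has at most two tasks. A cloud task in the second slot alone adds $1.2\Delta$. So the bill rises by at least $\Delta$ per cloud task. If $p_n$ is the expected number of cloud tasks per slot, then

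$$\bar C_n\ge13+\Delta p_n,\qquad\bar A_n=A_1/2-(A_1-A_0)p_n.$$

If $R_{bug}<13$, the budget is violated and $\mathbb EQ(n)\ge n(13-R_{bug})$ for every even $n$. This proves part 1.

For large $\lambda$, TTOA uses only the edge, so $c_\infty=13$. If $R_{bug}=13+\gamma$, Theorem 3 shows that the budget is met. Therefore $\limsup_np_n\le\gamma/\Delta$ for every $V$. Costs are bounded independently of $V$, so letting $V\to\infty$ in (14) proves part 2. $\square$
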